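# Socially optimal balking strategies for a clearing queueing system in random environment: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Markovian clearing system whose arrival and clearing rates are positive and are driven by a hidden, finite, irreducible environment. Customers observe only the queue length. They never delay one another, but each customer who joins changes what later customers can infer. We ask how many customers should join at a loss in order to make the queue informative. For two environmental states we determine the social optimum exactly. Either a threshold strategy attains it, or it is unique and its joining probabilities rise strictly until they reach 1. For any number of states, we multiply the arrival rates by $\Lambda\to\infty$ and compare the queue with a counter that records balking customers too. The optimal strategy loses $\kappa\sqrt\Lambda+o(\sqrt\Lambda)$ per time unit, with an explicit constant $\kappa\ge0$. If a certain benefit function changes sign from negative to positive, every equilibrium loses order $\Lambda$, even under nonnegative tolls. Otherwise some equilibrium loses nothing.

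## 1 Introduction

In a stochastic clearing system, such as a station served by a large vehicle, everyone who is waiting leaves together. The congestion externality that motivates the tolls of Naor (1969) is therefore absent. When the rates depend on a hidden environment, however, the queue length carries information about the waiting time. A customer who joins adds to this public record, while one who balks leaves no trace.

Economou and Manou (2013) introduced this model for a two-state environment and found its threshold and reverse-threshold equilibria. Stations with renewal visits were treated by Manou, Economou and Karaesmen (2014) and by Logothetis and Economou (2023). Avrachenkov and Yechiali (2026) study equilibria of the $M/M/1$ queue in a two-state environment, and Hassin and Ravner (2026) study the value of memory for admission to an unobservable $M/M/1$ queue. The closest statement to our subject is the last paragraph of Section 6 in the arXiv version of Economou and Manou (2013). It asserts, without proof, that the socially optimal strategy is an equilibrium. We identify exactly when this holds. It can fail so badly that nobody joins in equilibrium although positive welfare is attainable.

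Several underlying ideas are known in other settings. Guarino, Harmgart and Huck (2011) consider social learning in which only one of two actions is recorded. Che and Hörner (2018) show that a planner gains by inducing early adoption for the information it creates. In our model, joining produces no new evidence and only stores the fact that somebody arrived. The value of randomization under limited memory goes back to Hellman and Cover (1970). The precision of a clock built from exponential stages is studied by Aldous and Shepp (1987), and its thermodynamic cost by Barato and Seifert (2016).

The purpose of this paper is to find the best use of the queue as a record, over all strategies that depend on the queue length, and to measure the cost of its not recording balkers. To our knowledge, neither question has been answered. When short queues are bad news, the planner uses the early customers as the stages of a clock. With $M$ stages, the losses of these customers are of order $M$, and the timing errors of the clock cost order $\Lambda/M$. We prove that the resulting order $\sqrt\Lambda$ is correct and we find the sharp constant.

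Section 2 describes the model. Section 3 expresses welfare through a pure birth process. Section 4 solves the two-state problem for every $\Lambda$, by a change of variables that makes it concave. Section 5 proves the square-root law and the inefficiency of equilibria for a general environment. Section 6 discusses implementation by prices.

## 2 The model

The environment is an irreducible continuous-time Markov chain on $\{1,\dots,m\}$, with generator $Q=(q_{ee'})$ and stationary row vector $\pi$. In state $e$, customers arrive at Poisson rate $\Lambda\lambda_e>0$, and a facility removes all waiting customers at Poisson rate $\mu_e>0$. We write
$$L=\operatorname{diag}(\lambda_e),\qquad D=\operatorname{diag}(\mu_e),\qquad \rho_e=\lambda_e/\mu_e .$$
The almost observable case of Economou and Manou (2013) is $m=2$, $\Lambda=1$.

A joining customer receives $R>0$ and pays $C>0$ per time unit of waiting. There is no reneging and there are no retrials. Given the environmental state, the mean waiting times and the net benefits form the column vectors
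$$s=(D-Q)^{-1}\mathbf 1,\qquad v=R\mathbf 1-Cs .$$

A strategy $\theta=(\theta_0,\theta_1,\dots)$ gives the joining probability at each queue length, or *level*. Strategies that agree up to and including their first zero are identified. Let $p_n$ be the row vector of stationary probabilities of the states $(n,e)$ under $\theta$. The expected benefit of joining at a level with $p_n\ne0$, and the social welfare per time unit, are
$$B(n;\theta)=\frac{p_nLv}{p_nL\mathbf 1},\qquad W(\theta)=\sum_{n\ge0}\Lambda\theta_n\,p_nLv .$$
We put $W^*=\sup_\theta W(\theta)$.

A strategy is *voluntary* if $B(n;\theta)\ge0$ at every reachable level with $\theta_n>0$. It is an *equilibrium* if, in addition, $B(n;\theta)\le0$ at every reachable level with $\theta_n<1$. Equilibria under nonnegative level-dependent tolls are also voluntary.

As a benchmark, suppose that a *counter* displays the number of arrivals since the last clearing, including those who balked. The counter evolves as the queue does under 'always join'. Let $f_k$ be the value of $\Lambda p_kLv$ under that strategy. Selfish customers who see the counter obtain the welfare
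$$W^c=\sum_{k\ge0}f_k^+ ,$$
where $x^\pm=\max(\pm x,0)$. Given the counter, the queue length under any $\theta$ depends only on the customers' coin tosses. Hence $W(\theta)$ is a combination of the $f_k$ with coefficients in $[0,1]$, and $W^*\le W^c$.

## 3 The social welfare function: Preliminaries

Define the *benefit function*
$$h(x)=\pi De^{-Kx}v,\qquad K=L^{-1}(D-Q),\qquad x\ge0 .$$
It does not depend on $\Lambda$. The variable $x$ represents the integral of $\lambda_e$ over the time since the last clearing.

The matrix $-K$ has nonnegative off-diagonal entries and row sums $-1/\rho_e$. So, with $\eta=\min_e1/\rho_e$, we have $\|e^{-Kx}\|_\infty\le e^{-\eta x}$ and
$$|h(x)|+|h'(x)|+|h''(x)|\le ce^{-\eta x}.\tag{3.1}$$
Throughout, $c$ denotes a positive constant that is independent of $\Lambda$ and may change from line to line.

For a strategy $\theta$, put $u_n=1/(\Lambda\theta_n)\in[1/\Lambda,\infty]$. Let $T_0=0$, and let the increments $T_{n+1}-T_n$ be independent and exponential with means $u_n$. For bounded integrable $\varphi$, with the convention $\varphi(\infty)=0$, conditioning on $T_n$ gives
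$$E\varphi(T_{n+1})=\Lambda\theta_n\,E\int_{T_n}^{T_{n+1}}\varphi(x)\,dx .\tag{3.2}$$

**Proposition 3.1.** *For every strategy,*
$$p_nLv=E\int_{T_n}^{T_{n+1}}h(x)\,dx,\qquad W(\theta)=\sum_{n\ge1}Eh(T_n).\tag{3.3}$$
*The supremum $W^*$ is attained.*

**Proof.** The balance equations are
$$p_0L(\Lambda\theta_0I+K)=\pi D,\qquad p_nL(\Lambda\theta_nI+K)=\Lambda\theta_{n-1}p_{n-1}L,\quad n\ge1 .$$
Since $\Lambda\theta_n(\Lambda\theta_nI+K)^{-1}=Ee^{-K(T_{n+1}-T_n)}$, induction yields
$$p_nL=\pi D\,E[e^{-KT_n}](\Lambda\theta_nI+K)^{-1}=E\int_{T_n}^{T_{n+1}}\pi De^{-Kx}dx .$$
Together with (3.2), this proves (3.3). The $n$th term of the series is continuous in $\theta$ and bounded by $c(1+\eta/\Lambda)^{-n}$. Thus $W$ is continuous on the compact space $[0,1]^{\mathbb N}$. ∎

In particular,
$$f_k=\Lambda\int_0^\infty h(x)e^{-\Lambda x}\frac{(\Lambda x)^k}{k!}\,dx.\tag{3.4}$$

**Definition 3.1.** The function $h$ has an *upcrossing* if $h(x_1)<0<h(x_2)$ for some $0<x_1<x_2$.

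**Proposition 3.2.** *Suppose that $h$ has no upcrossing, and let $n_0=\inf\{k:f_k<0\}\le\infty$. The threshold strategy 'join if and only if $n<n_0$' is an equilibrium and has welfare $W^*=W^c$.*

**Proof.** There is $x_0\in[0,\infty]$ such that $h\ge0$ before $x_0$ and $h\le0$ after it. If $0<x_0<\infty$, then
$$\frac{k!\,f_k}{(\Lambda x_0)^k}=\Lambda\int_0^\infty h(x)(x/x_0)^ke^{-\Lambda x}dx$$
is nonincreasing in $k$. So $f_k\le0$ for all $k\ge n_0$, which is also clear when $x_0\in\{0,\infty\}$. The welfare is therefore $\sum_{k<n_0}f_k=W^c$. The benefit has the sign of $f_n\ge0$ at $n<n_0$, and that of $\sum_{k\ge n_0}f_k\le0$ at $n_0$. ∎

## 4 The alternating environment: Socially optimal strategies

In this section $m=2$ and $\Lambda$ is arbitrary. The off-diagonal entries of $K$ have a positive product, so $K$ has real eigenvalues $0<\alpha<\beta$. Put $y(x)=\pi De^{-Kx}$ and $V(x)=y(x)s/y(x)\mathbf 1$.

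**Lemma 4.1.** *The function $h$ has an upcrossing if and only if*
$$(\mu_1-\mu_2)(\rho_1-\rho_2)>0\quad\text{and}\quad V(\infty)<R/C<V(0).\tag{4.1}$$
*In that case $h(x)=A(e^{-\alpha x}-re^{-\beta x})$, with $A>0$ and $r>1$.*

**Proof.** The sign of $h$ is that of $R-CV$. The positive ratio $y_1/y_2$ is a linear fractional function of $e^{-(\beta-\alpha)x}$, so its derivative has constant sign. Using $\pi_1q_{12}=\pi_2q_{21}$, its logarithmic derivative at 0 is
$$\Big(\frac1{\rho_2}-\frac1{\rho_1}\Big)\Big(1+\frac{q_{12}}{\mu_1}+\frac{q_{21}}{\mu_2}\Big).$$
Also $s_1-s_2=(\mu_2-\mu_1)/\det(D-Q)$. Hence $V$ is strictly decreasing if $(\mu_1-\mu_2)(\rho_1-\rho_2)>0$, and nondecreasing otherwise. This proves the criterion. A combination of two exponentials that passes from negative to positive has the stated form. ∎

By Proposition 3.2, only case (4.1) remains, and we assume it for the rest of the section. Let
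$$\delta=1/\Lambda,\qquad g(u)=\frac{1+\beta u}{1+\alpha u}.$$
The function $g$ increases from $g(0)=1$ to $g(\infty)=\beta/\alpha$, and $\log g$ is strictly concave. For reachable levels $n$ define
$$X_n=\prod_{i<n}\frac1{1+\alpha u_i},\qquad Y_n=\prod_{i<n}\frac1{1+\beta u_i},\qquad r_n=\frac{rY_n}{X_n},$$
and set $X_n=Y_n=0$ at the other levels. When also $\theta_n>0$, define
$$a_n=\sum_{k>n}\frac{X_k}{X_n},\qquad b_n=\sum_{k>n}\frac{Y_k}{Y_n},\qquad G_n=r_n\frac{\beta b_n}{\alpha a_n}.$$
By (3.3), $B(n;\theta)$ has the sign of $g(u_n)-r_n$, and
$$W=A\sum_{n\ge1}(X_n-rY_n)=A(a_0-rb_0).\tag{4.2}$$
We have $a_n=(1+a_{n+1})/(1+\alpha u_n)$ and $b_n=(1+b_{n+1})/(1+\beta u_n)$, where $a_{n+1}=b_{n+1}=0$ if $\theta_{n+1}=0$. It follows that
$$\frac{\partial W}{\partial u_n}=\frac{A\alpha X_na_n}{1+\beta u_n}\,\big(G_n-g(u_n)\big),\qquad \frac{G_{n-1}}{G_n}=\frac{1+1/b_n}{1+1/a_n}.\tag{4.3}$$
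For a strategy with positive entries, the first-order conditions under the constraints $u_n\ge\delta$ are therefore
$$g(u_n)=\max\{G_n,g(\delta)\},\qquad n\ge0.\tag{4.4}$$

**Definition 4.1.** A *ramp of length $M\ge0$* is a strategy with $0<\theta_0<\dots<\theta_{M-1}<1$ and $\theta_n=1$ for $n\ge M$.

The next lemma shows that (4.4) is sufficient among ramps. Its proof uses the $X_n$ as decision variables.

**Lemma 4.2.** *A ramp that satisfies (4.4) has strictly larger welfare than every other ramp.*

**Proof.** Let $X$ belong to the given ramp and $\tilde X$ to another. Put $X^\epsilon=(1-\epsilon)X+\epsilon\tilde X$ for $0\le\epsilon\le1$. Both $X$ and $\tilde X$ are log-convex and satisfy $X_{n+1}\le X_n/(1+\alpha\delta)$, with equality for large $n$. These properties are preserved by convex combinations. So $X^\epsilon$ belongs to a strategy, only finitely many of its $u_n$ vary with $\epsilon$, and the ratios $\tau_i=X^\epsilon_{i+1}/X^\epsilon_i$ are nondecreasing in $i$.

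Let primes denote derivatives in $\epsilon$, and put
$$\zeta=1-\alpha/\beta,\qquad \gamma_i=\frac1{1-\zeta\tau_i}>1,\qquad \xi_i=(\log X_i^\epsilon)' .$$
Then $\xi_0=0$ and $\xi_i'=-\xi_i^2$. Moreover, $Y_{i+1}/Y_i=(1-\zeta)\tau_i/(1-\zeta\tau_i)$. As a function of $\log\tau_i$, the logarithm of this ratio has first derivative $\gamma_i$ and second derivative $\gamma_i(\gamma_i-1)$. With $U=\sum_{i<n}\gamma_i(\xi_{i+1}-\xi_i)$, we get
$$\frac{Y_n''}{Y_n}=U^2-\sum_{i<n}\gamma_i(\xi_{i+1}^2-\xi_i^2)+\sum_{i<n}\gamma_i(\gamma_i-1)(\xi_{i+1}-\xi_i)^2.\tag{4.5}$$

Let $d_i=\gamma_i-\gamma_{i-1}\ge0$ for $1\le i<n$. Summation by parts gives
$$\gamma_{n-1}\xi_n=U+\sum d_i\xi_i,\qquad \sum_{i<n}\gamma_i(\xi_{i+1}^2-\xi_i^2)=\gamma_{n-1}\xi_n^2-\sum d_i\xi_i^2 .$$
Since $1+\sum d_i\le\gamma_{n-1}$, the Cauchy–Schwarz inequality applied to the first identity yields
$$\gamma_{n-1}\xi_n^2\le U^2+\sum d_i\xi_i^2 .$$
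Thus the first two terms of (4.5) have a nonnegative sum. The third is positive for large $n$, because $X\ne\tilde X$.

By (4.2), $W$ is strictly concave in $\epsilon$. By (4.3) and (4.4), its derivative at $\epsilon=0$ is at most 0. The claim follows. ∎

**Theorem 4.1.** *Let $m=2$ and assume (4.1). The socially optimal strategy is unique. The critical value $\bar r=\sup_{\theta:\,\theta_0>0}a_0/b_0$ satisfies $\beta/\alpha<\bar r<\infty$, and there are three cases.*

**Case I:** $r\le g(\delta)$. *The optimal strategy is 'always join'.*

**Case II:** $g(\delta)<r<\bar r$. *The optimal strategy is the unique ramp that satisfies (4.4). It has length $M\ge1$, and*
$$\frac1{\theta_{n-1}}>\frac1{\theta_n}+1,\qquad 1\le n\le M-1.\tag{4.6}$$
*Moreover, $B(n;\theta)<0$ exactly when $n<M$. In particular, it is not an equilibrium.*

**Case III:** $r\ge\bar r$. *The optimal strategy is 'always balk'.*

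**Proof.** We have
$$\frac{a_0}{b_0}=g(u_0)\frac{1+a_1}{1+b_1}\le\frac\beta\alpha\Big(1+\frac\Lambda\alpha\Big).$$
Taking $\theta_n=1$ for $n\ge1$ and $\theta_0\downarrow0$ shows that $\bar r>\beta/\alpha$. By (4.2), $W^*>0$ if and only if $r<\bar r$.

Suppose that $r\ge\bar r$, so that $W^*=0$. An optimal strategy with $\theta_0>0$ would have $a_0=rb_0$, hence $G_0=\beta/\alpha>g(u_0)$. By (4.3), increasing $u_0$ would improve it. This proves Case III.

Now let $r<\bar r$, and let $\theta$ be optimal. For a reachable level $n$, the levels from $n$ onwards contribute $X_n$ times the welfare of $(\theta_n,\theta_{n+1},\dots)$ in problem (4.2) with parameter $r_n$. Since $r_n\le r$, that problem has a positive maximum, so $\theta_n>0$. By induction all entries are positive, and (4.4) holds.

As $b_n<a_n$, (4.3) shows that $G_n$ is strictly decreasing. By (4.4), $\theta_n$ is nondecreasing. Summing the identity $\alpha X_{k+1}=\Lambda\theta_k(X_k-X_{k+1})$ by parts gives
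$$\alpha a_n=\Lambda\theta_n+\Lambda\sum_{k>n}(\theta_k-\theta_{k-1})\frac{X_k}{X_n}.$$
The same formula holds for $\beta b_n$, with $Y$ in place of $X$. Hence $\beta b_n\le\alpha a_n\le\Lambda$, and the first inequality is strict unless $\theta$ is constant from level $n$ on. It follows that
$$G_{n-1}/G_n\ge g\big(1/(\alpha a_n)\big)\ge g(\delta)>1 .$$
Therefore $G_n\to0$ and $\theta$ is a ramp. Lemma 4.2 gives uniqueness.

The ramp of length 0 has $G_n=r/g(\delta)^n$, so it satisfies (4.4) exactly when $r\le g(\delta)$. This separates Cases I and II. In Case II, for $1\le n<M$,
$$g(u_{n-1})\ge g(u_n)g(\delta)>g(u_n+\delta),$$
which gives (4.6). Finally, $g(u_n)=G_n<r_n$ for $n<M$, while $r_n=G_n\le g(\delta)$ for $n\ge M$. These are the stated signs of $B(n;\theta)$. ∎

**Remark 4.1.** Figure 1, at the end of the paper, runs (4.3) and (4.4) backwards from level $M$. Each output is a ramp that satisfies (4.4) for the returned value $r<a_0/b_0\le\bar r$, so it is optimal for that value. Conversely, every optimum in Case II has $1<G_M\le g(\delta)$. Thus each $r\in(g(\delta),\bar r)$ is returned by exactly one input.

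**Remark 4.2.** In an equilibrium with $\theta_0>0$ we have $r_1=r/g(u_0)\le1$, so joining is strictly beneficial at all later levels. The sign of $g(u_0)-r$ then determines $\theta_0$. Hence the reverse-threshold equilibrium of Economou and Manou (2013) is the only equilibrium under (4.1). Table 1 compares it with the optimum.

| Value of $r$ | $r\le g(\delta)$ | $g(\delta)<r<\beta/\alpha$ | $\beta/\alpha\le r<\bar r$ | $r\ge\bar r$ |
|---|---|---|---|---|
| Equilibrium | always join | $(\theta_0,1,1,\dots)$ with $g(u_0)=r$ | always balk | always balk |
| Social optimum | always join | ramp with smaller $\theta_0$ | ramp | always balk |

*Table 1: Equilibrium and socially optimal strategies under (4.1)*

For example, take $\Lambda=1$, $\lambda=(9,1)$, $\mu=(2,1)$, $q_{12}=16$, $q_{21}=1$, $R=233$ and $C=250$. Then
$$h(x)=\tfrac{14}{17}\big(e^{-2x/3}-5e^{-10x/3}\big).$$
Here $r=\beta/\alpha$, so nobody joins in equilibrium. The strategy $(\frac13,1,1,\dots)$ has welfare $112/561>0$.

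## 5 The general environment: Large arrival rates

Now $m$ is arbitrary, and $\Lambda\to\infty$ with all other parameters fixed. We exclude the trivial case $h\equiv0$. Let $Z$ be the set of positive zeros of $h$. We allow $Z$ to be infinite and to contain multiple zeros. Define
$$S(x)=\sum_{z\in Z,\ z>x}|h'(z)|,\qquad \kappa=\int_0^\infty\sqrt{2h^-(x)S(x)}\,dx.\tag{5.1}$$

### 5.1 Auxiliary results

**Lemma 5.1.** *The number of zeros of $h$ in $[x,x+1]$ is bounded uniformly in $x\ge0$. Consequently $S(x)\le ce^{-\eta x}$ and $\kappa<\infty$.*

**Proof.** The translates $h(x+\cdot)$ lie in a finite-dimensional space of entire functions. After normalization, any sequence of them has a subsequence that converges locally uniformly to a nonzero entire function. By Hurwitz's theorem, the numbers of zeros in $[0,1]$ are bounded along that subsequence. This proves the first claim, and the rest follows from (3.1). ∎

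**Lemma 5.2.** $W^c=\Lambda\int_0^\infty h^+(x)\,dx+O(1)$.

**Proof.** By (3.4), $W^c\le\Lambda\int h^+$. Let $\Pi_x$ be Poisson with mean $\Lambda x$. Summing $f_k$ over the $k$ with $h(k/\Lambda)>0$ gives
$$W^c\ge\Lambda\int_0^\infty h(x)\,P\big(h(\Pi_x/\Lambda)>0\big)\,dx .$$
Let $d(x)$ be the smaller of 1 and the distance from $x$ to the zeros of $h$ in $[0,\infty)$. Then $|h(x)|\le ce^{-\eta x}d(x)$. If $h(\Pi_x/\Lambda)$ and $h(x)$ differ in sign, then $|\Pi_x/\Lambda-x|\ge d(x)$. For $\Lambda\ge1$ we have $E(\Pi_x/\Lambda-x)^4\le3(1+x)^2/\Lambda^2$. Therefore
$$\Lambda\int h^+-W^c\le c\Lambda\int_0^\infty(1+x)^2e^{-\eta x}\,d(x)\min\{1,\Lambda^{-2}d(x)^{-4}\}\,dx .$$
Since $\int_0^\infty t\min\{1,\Lambda^{-2}t^{-4}\}\,dt=1/\Lambda$, Lemma 5.1 bounds the integral of $d\min\{1,\Lambda^{-2}d^{-4}\}$ over each unit interval by $c/\Lambda$. Summing over unit intervals completes the proof. ∎

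We may therefore work with the loss $\Delta(\theta)=\Lambda\int h^+-W(\theta)$. Put $\Theta(x)=\theta_n$ for $T_n\le x<T_{n+1}$. By (3.3),
$$\Delta(\theta)=\Lambda E\int_0^\infty\big[(1-\Theta(x))h^+(x)+\Theta(x)h^-(x)\big]dx.\tag{5.2}$$
We also write
$$t_n=ET_n=\sum_{i<n}u_i,\qquad \sigma_n^2=\sum_{i<n}u_i^2,\qquad k(x)=\min\{n:t_n\ge x\}.$$
When $t_n$ is finite, $T_n$ has variance $\sigma_n^2$, and
$$E(T_n-t_n)^4=3\sigma_n^4+6\sum_{i<n}u_i^4\le9\sigma_n^4.\tag{5.3}$$

**Lemma 5.3.** *Consider strategies with $\Delta=o(\Lambda)$ along a sequence $\Lambda\to\infty$. Suppose that $h$ is positive somewhere beyond $y>0$. Then $u_n\to0$ and $\sigma_{n+1}\to0$, uniformly over the levels with $t_n\le y$.*

**Proof.** Choose $y<y_1<y_2$ with $h>0$ on $[y_1,y_2]$. Suppose that $t_n\le y$ and $u_n\ge\epsilon>1/\Lambda$. By Markov's inequality and independence, $[T_n,T_{n+1})$ covers $[y_1,y_2]$ with probability at least $(1-y/y_1)e^{-y_2/\epsilon}$. Then (5.2) gives
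$$\Delta\ge(\Lambda-1/\epsilon)(1-y/y_1)e^{-y_2/\epsilon}\int_{y_1}^{y_2}h ,$$
which is impossible for large $\Lambda$. Hence $\bar u=\max\{u_n:t_n\le y\}\to0$, and $\sigma_{n+1}^2\le\bar u(y+\bar u)\to0$. ∎

### 5.2 The square-root law

**Theorem 5.1.** *For every finite irreducible environment with positive arrival and clearing rates,*
$$W^c-W^*=\kappa\sqrt\Lambda+o(\sqrt\Lambda),$$
*where $\kappa$ is given by (5.1).*

The constant is positive exactly when $h$ is negative somewhere before one of its simple zeros.

**Proof.** By Lemma 5.2, it suffices to show that $\min_\theta\Delta(\theta)/\sqrt\Lambda\to\kappa$. Steps 1–3 give the upper bound and Steps 4–5 the lower bound.

*Step 1: Construction of a strategy.* Fix $\epsilon\in(0,1)$. Let $w(x)$ be the point of $[\epsilon,1/\epsilon]$ nearest to $\sqrt{2h^-(x)/S(x)}$, with $w=1/\epsilon$ where $S=0$. Then $w$ is continuous outside $Z$, and
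$$\frac{h^-}{w}+\frac{wS}2\le\sqrt{2h^-S}+\epsilon\Big(h^-+\frac S2\Big).\tag{5.4}$$
Let $(x_j,x_j')$ be the components of $\{x>0:h(x)>0\}$, and let $F=\bigcup_j[x_j,x_j')$. For $\Lambda\ge\epsilon^{-2}$, define recursively
$$u_n=\begin{cases}1/\Lambda,&t_n\in F\quad\text{(a fast level)},\\ w(t_n)/\sqrt\Lambda,&t_n\notin F\quad\text{(a slow level)}.\end{cases}$$
Then $1/\Lambda\le u_n\le1/(\epsilon\sqrt\Lambda)\le1$. In Steps 1–3, constants may depend on $\epsilon$.

Write $T(x)=T_{k(x)}$ and $T(\infty)=\infty$. We have $0\le ET(x)-x\le c/\sqrt\Lambda$ and $\sigma_{k(x)}^2\le c(1+x)/\sqrt\Lambda$. With (5.3), this gives
$$E(T(x)-x)^4\le c(1+x)^2/\Lambda .\tag{5.5}$$
For fixed $x$, the fast levels contribute $O(1/\Lambda)$ to $\sigma_{k(x)}^2$, and the slow ones contribute $\Lambda^{-1/2}$ times a Riemann sum. Hence
$$\sqrt\Lambda\,E(T(x)-x)^2\to\int_{[0,x]\setminus F}w.\tag{5.6}$$

*Step 2: The fast levels.* Let $H(x)=-\int_x^\infty h$. The fast levels contribute $\Lambda\sum_jE[H(T(x_j'))-H(T(x_j))]$ to $W$, whereas $\Lambda\int h^+=\Lambda\sum_j[H(x_j')-H(x_j)]$. The endpoints 0 and $\infty$ cause no error. Every other endpoint is in $Z$. A simple zero occurs once as an endpoint, and a multiple zero at most twice.

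For $z\in Z$, Taylor's formula gives
$$H(T(z))-H(z)=\tfrac12h'(z)(T(z)-z)^2+O(|T(z)-z|^3).$$
So (5.5) and (5.6) yield
$$\sqrt\Lambda\,\big|EH(T(z))-H(z)\big|\to\frac{|h'(z)|}2\int_{[0,z]\setminus F}w .$$
To sum over $z$, split the expectation according to whether $T(z)\ge z/2$. By (3.1) and (5.5), the left side is at most
$$c(1+z)e^{-\eta z/2}+c(1+z)^2z^{-4},$$
which is summable over $Z$ by Lemma 5.1. By dominated convergence, the fast levels contribute at least
$$\Lambda\int h^+-\sqrt\Lambda\Big(\int\frac{wS}2+o(1)\Big).$$

*Step 3: The slow levels.* These contribute at least
$$-\sum_{n\text{ slow}}Eh^-(T_{n+1})=-\sqrt\Lambda\sum_{n\text{ slow}}u_n\frac{Eh^-(T_{n+1})}{w(t_n)}.$$
For bounded $t_n$, we have $Eh^-(T_{n+1})-h^-(t_n)\to0$ uniformly. For all $n$, splitting at $T_{n+1}=t_{n+1}/2$ and using (5.3) with $\sigma_{n+1}^2\le t_{n+1}$ gives $Eh^-(T_{n+1})\le c(1+t_{n+1})^{-2}$. So the terms of the last sum with $t_n>y$ total at most $c/(1+y)$, and the sum converges to $\int h^-/w$.

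Combining this with Step 2 and (5.4), and letting $\epsilon\downarrow0$, we obtain
$$\limsup_{\Lambda\to\infty}\ \min_\theta\Delta(\theta)/\sqrt\Lambda\le\kappa .$$

*Step 4: The loss near a zero.* We may assume $\kappa>0$. Take an optimal strategy for each $\Lambda$. By the upper bound, $\Delta=O(\sqrt\Lambda)$.

Fix a finite nonempty set $Z'\subset Z$ of simple zeros. Choose $\epsilon>0$ so small that the intervals $I_z=[z-\epsilon,z+\epsilon]$, $z\in Z'$, are disjoint and lie in $(0,\infty)$. Lemma 5.3 applies with $y=\max Z'-\epsilon$.

Fix $z\in Z'$ and put $k=k(z-\epsilon)$, $\sigma=\sigma_k$ and $h_z=h\mathbf 1_{I_z}$. Then $t_k\to z-\epsilon$ and $\sigma\to0$. The process $(\Theta(T_k+t))_{t\ge0}$ is independent of $T_k$. Hence the part $\Delta_z$ of (5.2) that comes from $I_z$ satisfies
$$\Delta_z\ge\Lambda\int_0^\infty\min\{Eh_z^+(T_k+t),\,Eh_z^-(T_k+t)\}\,dt .$$
Write $T_k=t_k+\sigma\xi$, so that $E\xi=0$, $E\xi^2=1$ and $E\xi^4\le9$. Fix $J>3$, and keep only the times $t=z-t_k+\sigma x$ with $|x|\le J$. They are positive for large $\Lambda$. Since $|h_z(z+d)-h'(z)d|\le c_\epsilon d^2$ for all real $d$, we have, uniformly in these $x$,
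$$Eh_z^\pm(T_k+t)=\sigma E\big(h'(z)(x+\xi)\big)^\pm+O(\sigma^2).$$
The smaller of $E(x+\xi)^+$ and $E(x+\xi)^-$ is the first for $x\le0$ and the second for $x\ge0$. Its integral over $[-J,J]$ is therefore
$$\tfrac12\Big(1-E\big[((|\xi|-J)^+)^2\big]\Big)\ge\tfrac12(1-9/J^2).$$
As $J$ is arbitrary,
$$\Delta_z\ge(1-o(1))\,\tfrac12\Lambda|h'(z)|\,\sigma_{k(z-\epsilon)}^2.\tag{5.7}$$

*Step 5: The losses of the joining customers.* Define
$$\varphi(x)=\min\Big\{h^-(x),\ \epsilon^{-1}\operatorname{dist}\Big(x,\bigcup_{z\in Z'}I_z\Big)\Big\},\qquad S_\epsilon(x)=\sum_{z\in Z',\ z-\epsilon>x}|h'(z)| .$$
By (3.2), the part of (5.2) outside the intervals $I_z$ is at least $\sum_n\varphi_n$, where $\varphi_n=E\varphi(T_{n+1})\ge0$. Since $\varphi$ is Lipschitz, Lemma 5.3 gives $\varphi_n=\varphi(t_n)+o(1)$ uniformly for $t_n<y$.

Add the bounds (5.7) and expand each variance as a sum of the $u_n^2$. With $S_n=(1-o(1))S_\epsilon(t_n)$, uniformly in $n$, we obtain
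$$\begin{aligned}\Delta&\ge\sum_{t_n<y}\Big(\varphi_n+\tfrac12\Lambda S_nu_n^2\Big)\\&=\sqrt\Lambda\sum_{t_n<y}u_n\sqrt{2\varphi_nS_n}+\sum_{t_n<y}\Big(\sqrt{\varphi_n}-u_n\sqrt{\Lambda S_n/2}\Big)^2.\end{aligned}\tag{5.8}$$
By Lemma 5.3, the first sum on the last line is, up to $o(1)$, a Riemann sum with vanishing mesh. Its limit is $\kappa_\epsilon=\int_0^y\sqrt{2\varphi S_\epsilon}$. Let $\epsilon\downarrow0$, and then let $Z'$ exhaust the simple zeros. Fatou's lemma gives $\liminf\Delta/\sqrt\Lambda\ge\kappa$. ∎

### 5.3 Equilibria and the length of the optimal ramp

Under an upcrossing, neither voluntary participation nor a bounded number of randomized levels can approach the optimum.

**Theorem 5.2.** *Suppose that $h$ has an upcrossing, and fix an integer $j\ge0$. There is $c>0$ such that, for all large $\Lambda$,*
$$W(\theta)\le W^*-c\Lambda$$
*for every strategy that is voluntary or has at most $j$ entries in $(0,1)$. This includes all equilibria under nonnegative tolls.*

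**Proof.** Otherwise, by Theorem 5.1, such strategies achieve $\Delta=o(\Lambda)$ along a sequence. Choose a compact interval $I$ of positive length on which $h<0$, and beyond which $h$ is somewhere positive. By Lemma 5.3, the levels with $t_n\in I$ satisfy
$$\max u_n\to0,\qquad \sum u_n\to|I|,\qquad Eh(T_{n+1})\le\max_Ih+o(1)<0 .$$
So the strategies are eventually not voluntary. They therefore have at most $j$ entries in $(0,1)$, and at least $(|I|-o(1))\Lambda$ of these levels have $u_n=1/\Lambda$. Then (5.2) and (3.2) give $\Delta\ge\sum_nEh^-(T_{n+1})\ge c\Lambda$, a contradiction. ∎

We can now count the customers who are asked to join at a loss in the two-state model.

**Theorem 5.3.** *Let $m=2$ and assume (4.1). Put*
$$x^*=\frac{\log r}{\beta-\alpha},\qquad \psi(t)=\sqrt{\frac{2(e^{\beta t}-e^{\alpha t})}{\beta-\alpha}} .$$
*For large $\Lambda$, the optimal strategy is a ramp. Its length $M$ and its loss satisfy*
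$$M\sim\sqrt\Lambda\int_0^{x^*}\frac{dt}{\psi(t)},\qquad W^c-W^*\sim\sqrt\Lambda\;h'(x^*)\int_0^{x^*}\psi(t)\,dt .$$
*For each $x\in(0,x^*)$, we have $\theta_{k(x)}\sim1/\big(\sqrt\Lambda\,\psi(x^*-x)\big)$.*

**Proof.** Here $Z=\{x^*\}$. On $[0,x^*)$ we have $S=h'(x^*)$ and $\sqrt{2h^-(x)/S}=\psi(x^*-x)$. Theorem 5.1 gives the loss. Since $W^*>0$ for large $\Lambda$ and $g(\delta)\to1<r$, Case II of Theorem 4.1 eventually applies.

Fix $x\in(0,x^*)$ and put $\Phi(x)=\int_0^xdt/\psi(x^*-t)$. For small $\epsilon$, the function $\varphi$ of Step 5 equals $h^-$ on $[0,x]$, so it is bounded below there independently of $\epsilon$. For $n<k(x)$ let $e_n=u_n\sqrt{\Lambda S_n/(2\varphi_n)}$. A Riemann sum and (5.8) give, respectively,
$$\sum_{n<k(x)}e_n=(\Phi(x)+o(1))\sqrt\Lambda,\qquad \sum_{n<k(x)}(1-e_n)^2\le c\,(\kappa-\kappa_\epsilon+o(1))\sqrt\Lambda ,$$
with $c$ independent of $\epsilon$. By the Cauchy–Schwarz inequality,
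$$\Big(k(x)-\sum e_n\Big)^2\le k(x)\sum(1-e_n)^2 .$$
Since $\kappa_\epsilon\to\kappa$ as $\epsilon\downarrow0$, it follows that $k(x)/\sqrt\Lambda\to\Phi(x)$.

The $u_n$ are nonincreasing. So, for $0<x<x'<x^*$,
$$u_{k(x)}\ge\frac{x'-x+o(1)}{k(x')-k(x)}\ge u_{k(x')} .$$
Letting the two points approach each other gives $\sqrt\Lambda\,u_{k(x)}\to\psi(x^*-x)$. This is the claim about $\theta_{k(x)}$.

Finally, (4.6) gives $k(x)<M\le k(x)+1/\theta_{k(x)}$ for large $\Lambda$. Divide by $\sqrt\Lambda$, let $\Lambda\to\infty$, and then let $x\uparrow x^*$. As $\psi(0)=0$, we obtain $M/\sqrt\Lambda\to\Phi(x^*)$. ∎

## 6 Summary and conclusions

The sign pattern of $h$ determines how well the queue can replace a counter of all arrivals. Without an upcrossing, a threshold equilibrium replaces it perfectly. With an upcrossing, every equilibrium loses order $\Lambda$, while the planner loses only $(\kappa+o(1))\sqrt\Lambda$. For two states under (4.1) and large $\Lambda$, the optimum is a unique ramp with order $\sqrt\Lambda$ levels at which customers join at a loss.

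By Theorem 5.2, nonnegative tolls cannot repair the inefficiency caused by an upcrossing. Prices of both signs can. If $\theta$ is optimal, charging $B(n;\theta)$ at level $n$ makes every customer indifferent, so $\theta$ becomes an equilibrium. The subsidies paid per time unit amount to
$$\sum_{n\ge1}\big(Eh(T_n)\big)^-\le\sum_{n\ge1}Eh^-(T_n)\le\Delta(\theta)=(\kappa+o(1))\sqrt\Lambda .$$
Thus subsidies of order at most $\sqrt\Lambda$ support a welfare gain of order $\Lambda$.

Uniqueness and the exact form of the optimum have been proved here only for two states. For larger environments with an upcrossing these questions remain open, as does the order of the error term in Theorem 5.1.

## 7 Bibliography

1. Aldous, D. and Shepp, L. (1987) The least variable phase type distribution is Erlang. *Stochastic Models* **3**, 467–473.
2. Avrachenkov, K. and Yechiali, U. (2026) Equilibrium joining strategies for queues in two-phase random environment. arXiv:2609.32345.
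3. Barato, A.C. and Seifert, U. (2016) Cost and precision of Brownian clocks. *Physical Review X* **6**, 041053.
4. Che, Y.-K. and Hörner, J. (2018) Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics* **133**, 871–925.
5. Economou, A. and Manou, A. (2013) Equilibrium balking strategies for a clearing queueing system in alternating environment. *Annals of Operations Research* **208**, 489–514. arXiv:1112.5555.
6. Guarino, A., Harmgart, H. and Huck, S. (2011) Aggregate information cascades. *Games and Economic Behavior* **73**, 167–185.
7. Hassin, R. and Ravner, L. (2026) Using memory to control admission to unobservable queues. arXiv:2606.02464.
8. Hellman, M.E. and Cover, T.M. (1970) Learning with finite memory. *Annals of Mathematical Statistics* **41**, 765–782.
9. Logothetis, D. and Economou, A. (2023) The impact of information on transportation systems with strategic customers. *Production and Operations Management* **32**, 2189–2206.
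10. Manou, A., Economou, A. and Karaesmen, F. (2014) Strategic customers in a transportation station: when is it optimal to wait? *Operations Research* **62**, 910–925.
11. Naor, P. (1969) The regulation of queue size by levying tolls. *Econometrica* **37**, 15–24.

**ALGORITHM**

```
Input: an integer M ≥ 1 and a number G_M in (1, g(1/Λ)]
a = Λ/α;  b = Λ/β;  G = G_M
for n = M-1 down to 0
    G = G (1 + 1/b) / (1 + 1/a)
    if G ≥ β/α then reject the input
    u = (G - 1) / (β - αG);  θ_n = 1/(Λu)
    a = (1 + a)/(1 + αu);    b = (1 + b)/(1 + βu)
endfor
Output: r = Gαa/(βb) and its optimal strategy (θ_0, ..., θ_{M-1}, 1, 1, ...)
```

*Figure 1: Generation of all socially optimal strategies in Case II of Theorem 4.1*
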